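# Voting is a near-optimal one-shot strategy for every unbiased noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishwaryaprajna and Rowe showed that a one-shot Voting algorithm solves OneMax under five particular noise models. We consider every oracle that takes a fixed number of strings, treats bit positions and values symmetrically, and uses fresh randomness for each query. If a response carries at most $J$ nats about the target beyond its parity, a one-shot algorithm needs $\Omega(n/J)$ queries. We prove that a voting scheme which knows the noise model always meets this bound up to a factor polylogarithmic in $n/J$, finding the target up to complement. Adaptive algorithms need $\Omega(1/J)$ queries. For single-string oracles with monotone likelihood ratios, we also determine the trade-off between queries and generations, up to polylogarithmic factors in the former and a factor of two in the latter. It is attained by one rank-based algorithm, which is given a budget but not the noise model.

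*Keywords:* Voting, Noise, Black box complexity, One-shot optimisation

## 1. Introduction

In the OneMax problem, an oracle hides a target string $z$ of length $n$ and reports how many bits of a queried string agree with it. With exact answers, $\Theta(n/\ln n)$ queries are necessary and sufficient [3]. With noisy answers, the theory has mostly treated one algorithm and one noise model at a time (for example [4,5]).

The Voting algorithm [2] takes a bitwise majority over the winners of tournaments between random strings. Aishwaryaprajna and Rowe [1] bound its runtime under posterior noise, prior noise, two kinds of partial evaluation and a deceptive comparison oracle. They observe that it is a *one-shot* algorithm: all its queries fit in a single generation. They also begin the study of voting on populations biased towards the target. This leaves three questions. Which noise models can voting handle? Can another one-shot method do much better? What is gained from more generations?

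We call any oracle that is unbiased, in the sense of the symmetries of [6], a *noise model*, provided different queries receive independent noise. This includes the five models of [1], all functions of unitation, and noise that depends on the fitness, has no mean, or favours worse strings. Let $J$ be the information in one response, as defined in Section 2. The notations $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm of the bound. Our results are as follows.

- *Arbitrary noise.* For every known noise model on a fixed number of strings, finding $z$ up to complement in one generation takes $\tilde\Theta(n/J)$ queries (Theorem 2). The algorithm votes on the mutants of random parents. When the information lies mainly in parities of blocks of bits, it uses a parity test instead. Adaptivity saves at most a factor of $n$, up to logarithms (Theorem 3).
- *Unknown noise.* Suppose the responses come from a known set of polynomial size. Then a single algorithm runs in polynomial time on every noise model on which any algorithm does (Corollary 1).
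- *Ordered noise.* For single-string oracles with monotone likelihood ratios, a recursion gives the cost of using $g$ generations. A rank-based Iterated Voting algorithm attains it, up to logarithms, in $2g$ generations (Theorems 4 and 5).
- *Posterior noise.* For additive noise of any distribution, adaptivity saves only logarithmic factors (Corollary 2).

The closest non-adaptive result is that of Cheng, Jaggi and Zhou [9] on sparse group testing with a binary, monotone response. Their bounds match when the response probabilities stay away from 0 and 1 and in several special cases, but leave a polynomial gap in general. Gaussian noise and random bit evaluation are studied for quantitative group testing in [10]. The framework of [11] allows general channels, with independent random queries and exhaustive decoding. Our Theorem 2 needs no monotonicity, and its decoder only counts.

The closest adaptive result is that of Rajaraman, Han, Jiao and Ramchandran [12] (see also [13]), for a monotone function of an inner product on the unit ball, with Gaussian noise. Our recursion has the same form as their upper bound. Their lower bound uses values of the function rather than its increments, and does not match in general. Parallel lower bounds restricted to mutation-based algorithms appear in [7].

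## 2. The Local Voting algorithm

Strings lie in $\{-1,1\}^n$, and $\ell(x)=(n+\langle x,z\rangle)/2$ is the OneMax value, or *level*, of $x$. We take $n$ to be sufficiently large.

An oracle of arity $k$ receives strings $x^1,\dots,x^k$ and returns a random real number $Y$, independently for each query. It is a *noise model* if the law of $Y$ is unchanged when the same permutation and the same bit flips are applied to $z,x^1,\dots,x^k$. The arity is fixed. The positive constants $c$ and $C$ may depend on it, but on nothing else.

Divide the positions into $K=2^{k-1}$ labelled *blocks*, according to which of $x^2,\dots,x^k$ agree with $x=x^1$. A query is then a partition together with the string $x$. Its *shape* is the list of block sizes. The law of $Y$ depends only on the shape and on $a=(a_1,\dots,a_K)$, where $a_j$ counts the correct bits of $x$ in block $j$. When $k=1$ we have $a=\ell(x)$, and we write $W_a$ for this law.

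For a uniform random $x$, define
$$J=\max_{\text{shapes}} I\big(a\,;Y \,\big|\, a_1+\dots+a_K \bmod 2\big),$$
where $I$ is mutual information in nats. We condition on the total parity because it reveals the same single bit about $z$ in every query. Clearly $J\le K\ln(n+1)$. We assume $J>0$, as otherwise only that bit can be learned.

A *generation* is a set of queries chosen before any of them is answered. Let $Q_g$ be the least number of queries with which an algorithm that knows the model, and uses $g$ generations, outputs $z$ or $-z$ with probability at least $1/2$ for every $z$. The sign cannot always be found, as the response $|\ell(x)-n/2|$ shows. We write $Q_\infty$ when the number of generations is unrestricted.

For laws $P,P'$ with densities $f,f'$, and a set $E$ of responses (a *test*), put
$$h^2(P,P')=\int\big(\sqrt f-\sqrt{f'}\big)^2,\qquad \Gamma_E(P,P')=\Big(\sqrt{P(E)}-\sqrt{P'(E)}\Big)^2 .$$
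The Hellinger distance $h$ is a metric and bounds total variation. Its square is convex and is at most the divergence $\mathrm{KL}$.

The next lemma collects known facts. Part (a) is a form of the reverse data processing inequality of [16,17], and part (b) is from [18].

**Lemma 1.**

*(a) For $0<\eta\le1$, $\;h^2(P,P')\le 2\eta+2\ln(1/\eta)\sup_E\Gamma_E(P,P')$. If $f'/f$ is monotone, half-lines $E$ suffice.*

*(b) If $f\le Af'$, then $\mathrm{KL}(P\|P')\le(2+\ln A)\,h^2(P,P')$.*

*(c) If $X$ is a sum of independent variables in $[0,b]$, then $\Pr(|\sqrt X-\sqrt{\mathbb EX}|\ge\sqrt{b\tau})\le2e^{-\tau}$.*

**Proof.** For (a), let $E_t=\{\sqrt f\le(1-t)\sqrt{f'}\}$. Then $t^2P'(E_t)\le\Gamma_{E_t}$. The region $f<f'$ contributes $\int_0^1 2tP'(E_t)\,dt$ to $h^2$. Splitting this integral at $\sqrt\eta$ bounds it by $\eta+\ln(1/\eta)\sup_E\Gamma_E$. The other region is symmetric. Part (c) is the Chernoff bound combined with $t\ln t-t+1\ge(\sqrt t-1)^2$. □

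Under general noise, tournaments between uniform strings need not favour correct bits. Algorithm 1 therefore votes among the offspring of one parent. It selects the offspring whose response passes a test, and counts how often each position was flipped. All its queries can be made before any response is read.

Learning from perturbations of a point is an established idea [8,14], as is the harmonic choice of step size [15]. We show that together they extract nearly all the available information.

**Algorithm 1:** The Local Voting algorithm.

```
Input: a partition with a block S of size s ≥ 2, a family 𝒯 of tests,
       a power of two B, a confidence parameter λ;
Let r₀ = ⌈s ln(2s)⌉;
for μ = 1, 2, 4, ..., B do
    repeat B/μ times                                   (one batch)
        Let y be a uniform random string;
        Choose r ∈ {1, ..., r₀} with probability proportional to 1/r;
        Query μ offspring of y, each made by r successive flips
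            of independent uniform positions of S;
        for E ∈ 𝒯 do
            For i ∈ S, let c_i be the total number of flips of i
                among the offspring whose response lies in E;
            if max √c_i − min √c_i > 90λ then
                Flip y at each i with √c_i > (max √c_j + min √c_j)/2;
                Return y restricted to S;
```

Let $a_S$ count the correct bits in $S$. In the rest of this section, assume that
$$0<\gamma\le I(a_S;Y\mid a_S\bmod 2,\ \text{the other }a_j),\qquad e^\lambda\ge\max\{n,B,|\mathcal T|,1/\gamma\}.$$

Given $y$ and $r$, let $P^+$ be the law of an offspring's response when its first flip is at a position where $y$ is wrong. Let $P^-$ be the law when $y$ is right at that position. These laws depend only on $r$ and the vector $a$ of $y$.

For each pair $(a,r)$, put into $\mathcal T$ a test attaining at least half of $\sup_E\Gamma_E(P^+,P^-)$, and call its value $\Gamma(y,r)$. If $S$ contains only one type of position, set $\Gamma(y,r)=0$. This uses at most $(n+1)^Kr_0$ tests, and they do not depend on $z$.

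**Lemma 2.** *In each batch, $\mathbb E[r\,\Gamma(y,r)]\ge\gamma/(384\lambda^2)$.*

**Proof.** Start from a uniform string $y_0$ and flip independent uniform positions $i_1,\dots,i_{r_0}$ of $S$, obtaining $y_1,\dots,y_{r_0}$. Let $Y$ be the response to $y_{r_0}$.

This walk has eigenvalues $1-2j/s$ with multiplicities $\binom sj$. Given $y_0$, Fourier expansion shows that each of the $2^{s-1}$ endpoints of the appropriate parity has probability at least
$$2^{1-s}\Big(1-\sum_{j\ge1}\binom sj e^{-2jr_0/s}\Big)\ge 2^{-s}.$$
So the law of the endpoint is a mixture that gives weight $1/2$ to the uniform law on these endpoints. Mutual information is non-negative and concave in the input law. With the chain rule, this gives
$$\frac\gamma2\le I(y_{r_0};Y\mid y_0)=\sum_{j=1}^{r_0}I(i_j;Y\mid y_0,i_1,\dots,i_{j-1}).$$

In term $j$, the string $y=y_{j-1}$ is uniform, and $Y$ is the response to an offspring of $y$ with $r=r_0-j+1$ flips. Let $\pi$ be the fraction of $S$ on which $y$ is wrong, and let $\bar P=\pi P^++(1-\pi)P^-$. By Lemma 1(b) and convexity, the conditional information is
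$$\pi\,\mathrm{KL}(P^+\|\bar P)+(1-\pi)\,\mathrm{KL}(P^-\|\bar P)\le(2+\ln2)\,h^2(P^+,P^-).$$
It is zero if $\pi\in\{0,1\}$. By Lemma 1(a) with $\eta=e^{-4\lambda}$, it is always at most $48\lambda\Gamma(y,r)+6e^{-4\lambda}$.

Since $6r_0e^{-4\lambda}\le\gamma/4$, we obtain $\sum_r\mathbb E_y\Gamma(y,r)\ge\gamma/(192\lambda)$. The algorithm chooses each $r$ with probability at least $1/(2\lambda r)$, and the result follows. □

**Theorem 1.** *If $B\ge Cs\lambda^5/\gamma$, then Local Voting returns the restriction of $z$ or $-z$ to $S$ with probability $1-O(e^{-2\lambda})$. It uses $O(B\lambda)$ queries.*

**Proof.** Flips commute, so each of the $r$ flips may be regarded as the first. Given $y$ and $r$, therefore,
$$\mathbb Ec_i=\frac{\mu r}{s}\,P^{\pm}(E),$$
where the sign records whether $y_i$ is wrong or right.

As $r/s\le2\lambda$, an offspring flips a given position more than $20\lambda$ times with probability at most $2^{-20\lambda}$. Truncating its contribution at $20\lambda$ changes $\mathbb Ec_i$ by at most 1. Apply Lemma 1(c) with $b=20\lambda$ and $\tau=9\lambda$, and take a union bound. With probability $1-O(e^{-2\lambda})$, every batch, test and position satisfies
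$$|\sqrt{c_i}-\sqrt{\mathbb Ec_i}|\le15\lambda .$$

Assume this holds. If the observed spread exceeds $90\lambda$, the two values of $\sqrt{\mathbb Ec_i}$ differ by more than $60\lambda$. The observed midpoint is within $15\lambda$ of their midpoint, so it separates the wrong positions from the right ones. Any returned string is therefore correct.

Call a batch *good* if $\mu r\Gamma(y,r)>14400s\lambda^2$. The two values then differ by more than $120\lambda$ for some test, so a good batch causes a return.

If $\Gamma>0$, the least power of two $\mu$ that makes $(y,r)$ good is at most $28800s\lambda^2/(r\Gamma)$, because $r\Gamma\le2s\lambda$. There are $B/\mu$ batches of that size, unless $B/\mu<1$. By Lemma 2, the expected number of good batches is thus at least
$$\frac{B\,\mathbb E[r\Gamma]}{28800\,s\lambda^2}-1\ge2\lambda .$$
The batches are independent, so the probability that none is good is at most $e^{-2\lambda}$. □

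## 3. Voting algorithms on noisy OneMax problems

### 3.1. Arbitrary noise

**Theorem 2.** *For every noise model of fixed arity,*
$$c\,\frac nJ\le Q_1\le C\,\frac nJ\ln^6\frac nJ .$$
*The algorithm giving the upper bound succeeds with probability $1-O(1/n)$.*

**Proof.** Fix $T$ queries and let $z$ be uniform. The responses are independent given $z$. Conditioning on the parity of $z$ shows that together they carry at most $\ln2+TJ$ nats about $z$. Fano's inequality gives the lower bound.

For the upper bound, let $\lambda=C\ln(n/J)$. Take a shape attaining $J$ and ignore its empty blocks. Let $e$ be the vector of parities of the $a_j$. Then
$$J=I(a;Y\mid e)+I\big(e;Y\mid \textstyle\sum_je_j\bmod 2\big).$$

*Case A: the first term is at least $J/2$.* This always holds when $k=1$. The $a_j$ are independent given $e$, so
$$I(a;Y\mid e)\le\sum_jI(a_j;Y\mid e,\ \text{the other }a_i).$$
Some block therefore meets the assumption of Section 2 with $\gamma=J/(2K)$. Its size $s$ is at least 2, since otherwise $e_j$ determines $a_j$.

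Cover all positions by at most $3n/s$ sets of size $s$, each containing position 1. Run Local Voting with each set in the role of this block, and align the signs of the results at position 1. By Theorem 1, this costs $O(n\lambda^6/J)$ queries and fails with probability $O(1/n)$.

*Case B: the second term is at least $J/2$.* Here we compare related parities, as in [19]. Let $M_e$ be the law of $Y$ given $e$. By Lemma 1(b), there are $e,e'$ of equal total parity with $h^2(M_e,M_{e'})\ge cJ$. By the triangle inequality we may assume, after reducing $c$, that they differ in exactly two coordinates $j,j'$. Lemma 1(a) gives a test $E$ with $\Gamma_E(M_e,M_{e'})\ge cJ/\lambda$.

For each position $i>1$, take a partition with 1 in block $j$ and $i$ in block $j'$. Take also the partition with these two positions exchanged. For both partitions and every parity vector $b$, make $\lceil C\lambda^2/J\rceil$ queries. In each, $x$ is uniform subject to its numbers of $-1$s in the blocks having parities $b$.

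The responses have law $M_{b+f}$, where the parity vector $f$ depends only on $z$ and the partition. If $z_1=z_i$, the exchange leaves $f$ unchanged, so the two laws agree for every $b$. Otherwise it changes coordinates $j$ and $j'$ of $f$, so for some $b$ the two laws are $M_e$ and $M_{e'}$.

By Lemma 1(c) with $\tau=3\lambda$, the square roots of the numbers of responses in $E$ distinguish these cases for all $i$, with probability $1-O(1/n)$. This gives every product $z_1z_i$ using $O(n\lambda^2/J)$ queries. □

**Theorem 3.** *For every noise model of fixed arity, $Q_\infty\ge c/J$. Querying $z$ with probability at least $1/2$ requires at least $c\min\{1/J,2^n\}$ queries.*

**Proof.** Let $z$ be uniform and fix a deterministic algorithm making $T$ queries. Define a *null oracle* that answers each query from the average response law over all targets with the same parity as $z$.

Given this parity, a null run is independent of $z$. In a null run, the squared Hellinger distance between the true and null laws of each response therefore has expectation at most $2J$.

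For each $z$, halt a run just before the sum of these squared distances would exceed $1/16$. By Markov's inequality, a null run is halted with probability at most $32TJ$.

The affinity of two laws is $1-h^2/2$. Backward induction over the queries shows that the true and null runs, both subject to halting, have affinity at least $1-1/32$. Their total variation distance is thus at most $1/4$.

It follows that the algorithm outputs $\pm z$ with probability at most $2^{2-n}+32TJ+1/4$. For the probability of querying $z$, the first term becomes $O(T2^{-n})$. □

Thus a noise model can be solved with polynomially many queries exactly when $1/J$ is polynomially bounded. In the following setting, the model need not even be known.

**Corollary 1.** *Fix the arity and a set $\mathcal Y$ of $n^{O(1)}$ possible responses. There is one algorithm that, with high probability, queries $z$ in polynomial time on every such noise model on which some algorithm does so.*

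**Proof.** By Theorem 3, $1/J$ is polynomially bounded on these models. Some singleton $E$ always has $\Gamma_E\ge h^2/|\mathcal Y|$. We can therefore use the singletons as tests, in place of Lemma 1(a), at a polynomial cost.

Run both procedures from Theorem 2 for every shape, every block or pair of blocks, and every singleton. Query each resulting string and its complement. Repeat with doubled budgets, taking $\lambda=C\ln(nB)$. □

### 3.2. Monotone noise

Now let $k=1$. A model is *monotone* if $W_a$ is stochastically non-decreasing in $a$. Define
$$\Delta(a,b)=\sup_{E\text{ a half-line}}\Gamma_E(W_a,W_b).$$
The function $\sqrt\Delta$ satisfies the triangle inequality. In a monotone model, $\Delta(a,b)$ cannot decrease when the interval $[a,b]$ is enlarged.

For independent $a,b\sim\mathrm{Bin}(n,p)$, put
$$v(p)=\mathbb E\Delta(a,b),\qquad V(L)=\max\{v(p):n(p-\tfrac12)^2\le L\}.$$
Here $v(p)$ measures how well the oracle separates two members of a population with bias $p$. Informally, $L$ nats of knowledge give access to biases up to $\sqrt{L/n}$, where each query earns about $V(L)$ nats. Given a budget $T$, we accordingly define
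$$L_0=0,\qquad L_{j+1}=T\,V(L_j). \tag{1}$$
This sequence is non-decreasing in both $j$ and $T$.

Let $\Phi_g$ be the least $T$ for which $L_1\ge1$ and $L_g\ge n$, and let
$$\Phi_\infty=\max_{0\le L\le n}\frac{\max\{1,L\}}{V(L)}.$$
All these quantities are at least $\max\{n,1/V(0)\}$. With $T=2\Phi_\infty$, the sequence at least doubles until it passes $n$. Hence $\Phi_g\le2\Phi_\infty$ for $g\ge\log_2n$.

Let $B\ge n$ be a power of two, and let $\lambda=\ln B$. In an *$m$-tournament*, strings $x$ and $x'$ are each evaluated $m$ times. Let $N_x(E)$ count the responses to $x$ that lie in $E$. The tournament is *won* if
$$\sqrt{N_x(E)}-\sqrt{N_{x'}(E)}>16\sqrt\lambda$$
for some upper half-line $E$, or if the same holds with $x,x'$ exchanged for some lower half-line. This depends only on the ranks of the responses. As in [20], the algorithm acts only on significant evidence.

Let $\mathcal D(u)$ be the distribution with independent bits of means $u_i$.

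**Algorithm 2:** The Iterated Voting algorithm.

```
Let u = (0, ..., 0);
repeat g times                                         (one round)
    Let w = (0, ..., 0) and N = 0;
    for m = 1, 2, 4, ..., B do
        Let μ = B/m;
        For each t = ±exp(−i/μ)/2 with i = 0, ..., ⌈μ ln n⌉, play
            ⌈Cλ⌉ trial m-tournaments on independent pairs from D(tu);
        Let t* be a value with the most wins;
        repeat μ times
            Draw x, x' independently from D(t*u);
            if their m-tournament is won then
                w = w + (x − x')/2;  N = N + 1;
    if N > 576nλ then Return sign(w);
    Let u_i = w_i/(6√(Nλ)), clipped to [−1, 1]  (u = 0 if N = 0);
```

Each round takes two generations, one for the trials and one for the votes. It uses $O(B\lambda^3)$ evaluations.

**Lemma 3.** *In a monotone model, let $a=\ell(x)$, $b=\ell(x')$ and $m\le B$. If $a\le b$, the tournament is won with probability at most $B^{-14}$. If $a>b$ and $m\Delta(a,b)\ge1100\lambda$, it is won with probability at least $1-B^{-14}$.*

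**Proof.** Half-lines cut at most $4m$ subsets from $2m$ points. The relative Vapnik–Chervonenkis inequalities [21, Theorem 5.1] therefore give
$$\Pr\Big(\sup_E\big|\sqrt{N_x(E)}-\sqrt{mW_a(E)}\big|>\tau\Big)\le32m\,e^{-\tau^2/4}.$$
Apply this to both strings with $\tau=8\sqrt\lambda$, and note that $\sqrt{1100}>32$. □

The next lemma extends Lemma 1 of [1] to every monotone model.

**Lemma 4.** *In a monotone model, let $x,x'$ be independent samples from $\mathcal D(u)$, where all $|u_i|\le1/2$. Suppose their tournament is won with probability $\omega\ge B^{-3}$. Then the vote $\xi=(x-x')/2$ satisfies, for every $i$,*
$$\mathbb E[z_i\xi_i\mid\text{won}]\ge\frac1{8\sqrt n}.$$

**Proof.** Condition on the set $S$ where the strings differ, and on their common bits. Then $x$ is uniform on $S$, and $D=\langle\xi,z\rangle=\ell(x)-\ell(x')$ is a sum of $|S|$ uniform signs. The sum of the two levels is fixed, so the winning probability is a non-decreasing function $\pi(D)$. By Lemma 3, $\pi(D)\le B^{-14}$ when $D\le0$.

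Let $i\in S$. By Chebyshev's association inequality, and since $\mathbb E[D\mid D>0]\ge\mathbb E|D|\ge\sqrt{|S|/2}$,
$$\mathbb E[D\pi\mathbf 1_{D>0}]\ge\sqrt{|S|/2}\;\mathbb E[\pi\mathbf 1_{D>0}].$$
By symmetry among the positions of $S$,
$$\mathbb E[z_i\xi_i\pi]=\frac{\mathbb E[D\pi]}{|S|}\ge\frac{\mathbb E\pi}{\sqrt{2n}}-2B^{-14}.$$
Removing the conditioning gives
$$\mathbb E[z_i\xi_i\mathbf 1_{\text{won}}]\ge\frac{\Pr(\text{won},\,i\in S)}{\sqrt{2n}}-2B^{-14}.$$

The event $x_i=z_i=-x'_i$ has probability at least $3/16$. Conditioning on it can only increase the chance of winning. So $\Pr(\text{won},i\in S)\ge3\omega/16$, and the result follows from $3/(16\sqrt2)>1/8$. □

**Lemma 5.** *In a monotone model, each round satisfies the following with probability $1-O(B^{-2})$. If $N>576n\lambda$, then $\mathrm{sign}(w)=z$. If $10^5\lambda^2\le N\le576n\lambda$, the new vector $u$ has*
$$\langle u,z\rangle\ge\tfrac1{96}\sqrt{nN/\lambda}.$$

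**Proof.** There are at most $2B$ voting tournaments. Except with probability $2B^{-2}$, none with $\omega<B^{-3}$ is won. Condition on the trials and on which voting tournaments are won. The $N$ votes remain independent, and Lemma 4 gives $\mathbb Ez_iw_i\ge N/(8\sqrt n)$.

Let $\varepsilon_i=z_iw_i-\mathbb Ez_iw_i$ and $\theta=3\sqrt{N\lambda}$. By Hoeffding's inequality, all $|\varepsilon_i|\le\theta$ with probability $1-O(B^{-2})$.

Even given a win, $|\langle\xi,z\rangle|>5\sqrt{n\lambda}$ has probability at most $2B^{-12.5}/B^{-3}$. Truncating at this value and applying Hoeffding's inequality gives $\sum_i\varepsilon_i\ge-6\theta\sqrt{n\lambda}$ with probability $1-O(B^{-2})$.

If $N>576n\lambda$, then $N/(8\sqrt n)>\theta$, so every sign is correct. Otherwise $(N/(8\sqrt n)+\varepsilon_i)/(2\theta)$ lies in $[-1,1]$, and is therefore a lower bound on $z_iu_i$. Summing over $i$,
$$\langle u,z\rangle\ge\tfrac1{48}\sqrt{nN/\lambda}-3\sqrt{n\lambda}.$$
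This gives the claim when $N\ge10^5\lambda^2$. □

**Theorem 4.** *Consider a monotone model and let $g\le n$. If $B\ge C\Phi_g\ln^4B$, then Iterated Voting returns $z$ with probability $1-O(1/B)$. With the least such $B$, it uses at most $2g$ generations and $O(g\,\Phi_g\ln^7\Phi_g)$ evaluations.*

**Proof.** Take $T=\Phi_g$ in (1). We show inductively that round $j$, if reached, ends with $N\ge10^7\lambda^2L_j$, with failure probability $O(B^{-2})$ per round. Since $L_g\ge n$, Lemma 5 then finishes the proof.

*The first round.* All strings are uniform. For levels $a>b$ with $\Delta(a,b)>0$, the least power of two $m$ allowed by Lemma 3 is at most $2200\lambda/\Delta(a,b)$. There are $B/m$ voting tournaments with this $m$, unless $B/m<1$. Hence
$$\mathbb EN\ge\frac{B\,V(0)}{8800\lambda}-1\ge2\cdot10^7\lambda^2L_1,$$
and the Chernoff bound applies.

*Round $j+1$.* By Lemma 5, $A=\langle u,z\rangle\ge32\sqrt{n\lambda L_j}$. Choose $p$ attaining $V(L_j)$, which is at least $1/B$. A $\mathrm{Bin}(n,p)$ variable lies within $2\sqrt{n\lambda}$ of $np$ except with probability $2B^{-8}$. So two levels in this range have $\Delta\ge V(L_j)/2$.

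Split the interval between them into at most $5\sqrt\lambda$ steps of length at most $\sqrt n$. By the triangle inequality, one step $a_0<b_0$ has
$$\Delta(a_0,b_0)\ge \frac{V(L_j)}{50\lambda},\qquad |a_0-n/2|\le R:=3\sqrt{n\lambda L_j}.$$
Let $m$ be the least power of two with $m\Delta(a_0,b_0)\ge1100\lambda$. Then
$$\mu=B/m\ge cBV(L_j)/\lambda^2\ge C'\lambda^2L_{j+1},$$
where $C'$ can be made arbitrarily large by increasing $C$.

The mean level under $\mathcal D(tu)$ is $n/2+tA/2$. Over the trial values of $t$, the offsets $|t|A/2$ decrease from $A/4\ge R$ to below 1, with ratio $e^{-1/\mu}$. One trial mean is therefore within $\max\{1,R/\mu\}\le\sqrt n$ of $a_0$.

The level has variance at least $3n/16$. By the Berry–Esseen theorem, this trial distribution gives $\ell(x)\ge b_0$ and $\ell(x')\le a_0$ with probability bounded below by a constant. By Lemma 3, its winning probability is at least an absolute constant $c_0>0$.

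By Hoeffding's inequality, the trials estimate all winning probabilities to within $c_0/4$. The chosen $t^*$ therefore has winning probability at least $c_0/2$. The Chernoff bound gives $N\ge c_0\mu/4\ge10^7\lambda^2L_{j+1}$. □

Lemma 5 holds for every $B\ge n$, so a budget that is too small is unlikely to cause a wrong output. If no suitable budget is known, it can be found by doubling, at the cost of further generations.

### 3.3. Ordered noise

A single-string model is *ordered* if the likelihood ratio of $W_b$ to $W_a$ is non-decreasing whenever $a<b$. Ordered models are monotone. They include random bit evaluation, any non-decreasing function of the level with additive log-concave noise, and all monotone models with binary responses.

To show that Iterated Voting is near-optimal for these models, we need a bound that depends only on the differences between nearby levels. Define
$$H(R)=\max\{h^2(W_a,W_b): |a-\tfrac n2|,|b-\tfrac n2|\le R,\ |a-b|\le\sqrt n,\ a\equiv b \bmod 2\},$$
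with $H(R)=0$ if there is no such pair.

The difficulty is that an adaptive algorithm might choose a query whose level is very uncertain. We let a referee reveal the approximate level in such cases. A perceptron argument [22] shows that this happens rarely enough. No monotonicity is needed here.

**Lemma 6.** *Let $k=1$, let $z$ be uniform, and let $\lambda\ge\ln(4nT)$. An algorithm makes at most $T$ queries. Interrupt it if, after its first generation, it is about to query a string with $|\ell-n/2|>R$. When interrupted or finished, it names at most $T$ strings. The probability that one of these has $|\ell-n/2|\ge\rho$ is at most*
$$\frac{Cn}{\rho^2}\big(\lambda+TJ+T\lambda^2H(R)\big).$$

**Proof.** We may assume that the algorithm is deterministic.

*The transcript.* A referee records the parity of $z$ and the responses in the first generation. The referee also keeps a vector $u$, initially zero, and treats each later query $x$ as follows.

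1. While $|\langle x,z-u\rangle|>2\sqrt{n\lambda}$, record the sign $\pm$ of this inner product and add $\pm2\sqrt{\lambda/n}\,x$ to $u$.
2. Record "stop" if the query causes an interruption. Otherwise record "go" and the response.

Finally, the referee records the index of a named string with $|\ell-n/2|\ge\rho$ and the sign of its deviation, or records that there is none. Let $P_z$ be the law of this transcript, and let $M$ be the total number of updates in step 1.

Each update reduces $\|z-u\|^2$ by at least $4\lambda$. So $M$ is bounded, and the final vector satisfies
$$\Psi(u):=\langle z,u\rangle-\tfrac12\|u\|^2=\tfrac12\big(n-\|z-u\|^2\big)\ge2\lambda M. \tag{2}$$

*A reference law.* Define a law $P_*$ on transcripts, not depending on $z$, as follows.

- The parity and the final record are uniform.
- The first generation is answered by the null oracle of Theorem 3.
- Each of $+$, $-$ and "stop" has probability $1/(4T)$, and "go" has the remaining probability.
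- A later response is drawn from the average of $W_b$ over the *admissible* levels $b$. These have the right parity and satisfy $|b-n/2|\le R$ and $|2b-n-\langle x,u\rangle|\le2\sqrt{n\lambda}$. If there are none, any fixed law is used.

The true level is always admissible. Any two admissible levels are joined by $O(\sqrt\lambda)$ even steps of length at most $\sqrt n$, so their squared Hellinger distance is $O(\lambda H(R))$. By Lemma 1(b) with $A=n+1$, each later response contributes $O(\lambda^2H(R))$ to the divergence.

Put $\mathcal K=\mathbb E_z\mathrm{KL}(P_z\|P_*)$. The "go" symbols contribute $O(1)$ in total, so the chain rule gives
$$\mathcal K\le\lambda\,\mathbb EM+O\big(\lambda+TJ+T\lambda^2H(R)\big). \tag{3}$$

*Bounding the updates.* Every fixed vector $w$ satisfies $\mathbb E_ze^{\Psi(w)}\le1$. The Donsker–Varadhan inequality states that $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$. Take $P$ to be the true joint law of target and transcript, and let $P'$ pair a uniform target with an independent sample from $P_*$. This gives
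$$\mathbb E\Psi(w)\le\mathcal K\quad\text{for every vector $w$ determined by the transcript.} \tag{4}$$

By (2) and (4), $\lambda\,\mathbb EM\le\mathcal K/2$. So (3) yields $\mathcal K=O(\lambda+TJ+T\lambda^2H(R))$.

Now apply (4) to $w=\pm(2\rho/n)x$, with the string and sign in the final record, and to $w=0$ if there is none. Whenever there is one, $\Psi(w)\ge2\rho^2/n$. This proves the lemma. □

We also need an upper bound on $J$ when $k=1$. Let $\delta=\mathbb Eh^2(W_a,W_b)$ for independent $a,b\sim\mathrm{Bin}(n,1/2)$. For $0<\eta\le1$,
$$J\le\Big(2+\ln\frac{n+1}\eta\Big)(\delta+2\eta). \tag{5}$$
Indeed, $J\le I(a;Y)\le\mathbb E_a\mathrm{KL}(W_a\|\nu)$ for every law $\nu$. Take $\nu=(1-\eta)W_b+\frac\eta{n+1}\sum_iW_i$, apply Lemma 1(b) and convexity, and average over $b$.

**Theorem 5.** *For every ordered model and every finite $g$,*
$$Q_g\ge\frac{c\,\Phi_g}{g\ln^3\Phi_g},\qquad Q_\infty\ge\frac{c\,\Phi_\infty}{\ln^3\Phi_\infty}.$$
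*In particular, $Q_\infty=\tilde\Theta(\Phi_\infty)$, and Iterated Voting attains this in $O(\ln n)$ generations.*

**Proof.** Let $g$ be finite or infinite, and let $T=Q_g$. We may assume $T\le\Phi_g$. Put $\lambda=\ln(4n\Phi_g)$.

Lemma 1(a) with $\eta=V(0)$ gives $h^2(W_a,W_b)\le2\lambda\Delta(a,b)+2V(0)$. By (5) with the same $\eta$, we have $J\le C\lambda^2V(0)$.

Suppose $a_0<b_0\le a_0+\sqrt n$ and $|a_0-n/2|\le R\le n/4$. Two independent $\mathrm{Bin}(n,a_0/n)$ variables enclose $[a_0,b_0]$ with probability at least $c$. Hence $\Delta(a_0,b_0)\le CV(R^2/n)$, and so $H(R)\le C\lambda V(R^2/n)$.

Theorem 3 gives $TJ\ge c$. Consequently, with $T'=CT\lambda^3$, we have $T'V(0)\ge1$, and for $R\le n/4$ the bound of Lemma 6 is at most
$$\frac{n\,T'\,V(R^2/n)}{\rho^2}. \tag{6}$$

*Unrestricted generations.* For $0<L\le n/16$, take $R=\rho=\sqrt{nL}$. Name the interrupted query, or the output if there is no interruption. Success implies that the named string has $|\ell-n/2|\ge\rho$. So (6) gives $L/V(L)\le2T'$. Values $n/16<L\le n$ lose at most a further factor of 16. Hence $\Phi_\infty\le32T'$.

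*Finitely many generations.* Run (1) with budget $10gT'$, so that $L_1\ge1$. Suppose $L_g\le n/16$, and put $R_j=\sqrt{nL_j}$. For $1\le j\le g$, let $F_j$ be the event that some string of generation $j+1$ has $|\ell-n/2|\ge R_j$. The output counts as generation $g+1$.

Apply (6) to the first $j$ generations, with $R=R_{j-1}$ and $\rho=R_j$, naming the strings of the next generation. If none of $F_1,\dots,F_{j-1}$ occurs, there is no interruption. So $F_j$ is the first of these events to occur with probability at most
$$T'V(L_{j-1})/L_j=1/(10g).$$
Success implies $F_g$, and therefore has probability at most $1/10$. This contradiction shows that $L_g>n/16$. Multiplying the budget by 16 gives $L_g\ge n$, so $\Phi_g\le160gT'$.

The last claim follows from Theorem 4 with $g=\lceil\log_2n\rceil$. □

As an example, let the oracle return $f(\ell)=(\ell-n/2)\,|\ell-n/2|$ plus Gaussian noise of variance $n^3$. Then $\Delta(a,b)$ has order $\min\{1,(f(a)-f(b))^2/n^3\}$. This gives $V(L)=\Theta((1+L)/n)$ for $L\le n$, and so
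$$\Phi_g=\Theta(n^{1+1/g}),\qquad\Phi_\infty=\Theta(n).$$
One generation costs $\tilde\Theta(n^2)$ queries, while $\tilde O(n)$ suffice with $O(\ln n)$ generations. The factor $n$ between Theorems 2 and 3 is therefore attained. Moreover, every algorithm using $\tilde O(n)$ queries on this model needs $\Omega(\ln n/\ln\ln n)$ generations.

### 3.4. Posterior noise, prior noise, partial evaluation and the deceptive oracle

**Corollary 2.** *For OneMax with additive posterior noise of any distribution, both $Q_1$ and $Q_\infty$ are $\tilde\Theta(n/J)$.*

**Proof.** Here $h(W_a,W_b)=\phi(a-b)$ for an even function $\phi$ with $\phi(i)\le\phi(j)+\phi(i+j)$. Let $a,b$ be independent $\mathrm{Bin}(n,1/2)$ variables, conditioned to have equal parity. Since $h^2\le\mathrm{KL}$, the triangle inequality gives
$$\mathbb Eh^2(W_a,W_b)\le4J. \tag{7}$$

Each even difference of size at most $2\sqrt n$ has probability at least $c/\sqrt n$. For even $|i|\le\sqrt n$, average $\phi(i)^2\le2\phi(j)^2+2\phi(i+j)^2$ over even $|j|\le\sqrt n$. This shows that $H(R)\le CJ$.

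Apply Lemma 6 with $T=Q_\infty$ and $R=\rho=n/4$, and use $TJ\ge c$. We obtain $n\le CTJ\ln^2(4nT)$. Together with Theorem 2, this proves the claim. □

Table 1 gives the consequences of Theorem 2 for the models of [1]. Where the polynomial factors agree, the upper bounds of [1] have fewer logarithmic factors.

**Table 1.** One-shot query bounds for noisy OneMax.

| Noise model | Bound in [1] | Bound on $Q_1$ |
|---|---|---|
| Posterior, variance $\sigma^2$ | $O((n+\sigma^2)\ln n)$, unimodal if $\sigma^2>3n/8$ | $\tilde O(n+\sigma^2)$, any distribution |
| Posterior, Gaussian | as above | $\tilde\Theta(n+\sigma^2)$ |
| Posterior, uniform | as above | $\tilde\Theta(n+\sigma\sqrt n)$ |
| Prior, parameters $p,q$ | $O(n\ln n)$ for $q\le1/3$, fixed $p<1$ | $\tilde O(n/(1-2pq)^2)$ for $pq\ne1/2$ |
| Random bits, probability $d$ | $O(n\ln n/d^2)$ | $\tilde\Theta(n/d)$ |
| Random subset, size $s$ | $O(n^2\ln n/s)$ | $\tilde\Theta(n^2/s)$ |
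| Deceptive oracle, probability $l$ | $O(n\ln n/(1-7l)^2)$ for $l<1/7$ | $\tilde\Theta(n/(1-2l)^2)$ for $l\ne1/2$ |

*Upper bounds.* Inequality (7) holds for any model with one non-empty block. By the Cauchy–Schwarz inequality, two laws with variances at most $\sigma^2$ and means $\tau$ apart have $h^2\ge\tau^2/(4\sigma^2+\tau^2)$.

Suppose the mean response is linear in the level with slope $\beta$, and the variance is at most $\sigma^2$ at levels within $\sqrt n$ of $n/2$. Then $n/J=O(n+\sigma^2/\beta^2)$. This covers posterior noise, prior noise ($\beta=1-2pq$, $\sigma^2=O(n)$) and random bits ($\beta=d$, $\sigma^2\le nd$).

Uniform noise has $h^2(W_a,W_b)=\Theta(\min\{1,|a-b|/\sigma\})$. For the deceptive oracle, comparing $x$ with $-x$ gives $J\ge c(1-2l)^2$. The upper bound for random subsets is that of [1].

*Lower bounds.* Gaussian noise has $J\le\min\{\ln(n+1),\,n/(8\sigma^2)\}$, and uniform noise is covered by (5). If each position is read with probability $d$, Shearer's inequality for independent bits gives $J\le dK\ln(n+1)$. This covers both kinds of partial evaluation, with $d=s/n$ for subsets. For the deceptive oracle, $J$ is at most the capacity $O((1-2l)^2)$ of a binary symmetric channel.

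## 4. Conclusions

For every known unbiased oracle of fixed arity with independent noise, a voting scheme meets the information-theoretic bound for one-shot optimisation, up to logarithmic factors. For ordered noise, repeated voting on increasingly biased populations is near-optimal among all adaptive algorithms, although it uses only ranks and is not told the model. The recursion (1) describes the benefit of further generations.

We have not optimised the logarithmic factors or the factor of two in the number of generations. For general noise models, Theorems 2 and 3 locate the adaptive complexity only between $\Omega(1/J)$ and $\tilde O(n/J)$, and a matching formula remains open.
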